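# Instance-Optimal Estimation of the Signal and Noise Levels in Semi-supervised High-dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the signal level $\tau^2$ and the noise level $\sigma^2$ in a linear model with $p$ covariates and no sparsity, when $n$ out of $N$ covariate vectors are labeled. For Gaussian covariates with known covariance, the optimal error is $n^{-1/2}+\min\{1,\sqrt p/n\}$. We determine the optimal error, up to constant factors, separately for each covariate distribution that satisfies a moment inequality for quadratic forms. It is given by a convex program that measures how tightly the covariates concentrate near a high-dimensional quadric. The Gaussian rate cannot be improved for any centered log-concave distribution, whereas simple mixtures allow $\sqrt n$-consistent estimation in every dimension. We also find the price of heteroscedasticity and, under a condition on the norm of the covariates, the price of a finite unlabeled sample. One estimator, which knows neither the covariate distribution nor its covariance, attains the optimal rate once $N$ exceeds $p$ by a polylogarithmic factor.

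## 1 Introduction

The variation of a response in a linear model splits into a part explained by the covariates, the signal level $\tau^2$, and a remainder, the noise level $\sigma^2$. This split determines the heritability of a trait and the best accuracy that a linear predictor can reach. It is often needed when the number of covariates $p$ far exceeds the number of labeled observations $n$, so that the coefficients themselves cannot be estimated. Unlabeled covariates are usually much easier to collect, and it is natural to ask what they are worth.

One line of work assumes sparse coefficients. Examples are Fan et al. (2012), Sun and Zhang (2012) and, with unlabeled data, Cai and Guo (2020).

A second line relies instead on information about the covariate distribution. Averaging over the covariates is essential here, because consistent estimation conditionally on the design is impossible when $p>n$ (Azriel, 2019). For Gaussian covariates with known covariance, Dicker (2014) gave moment estimators with error $n^{-1/2}+\sqrt p/n$, and Verzelen and Gassiat (2018) showed that the term $\sqrt p/n$ is unavoidable. Janson et al. (2017) and Song et al. (2024) developed other estimators for $p$ proportional to $n$. Kong and Valiant (2018) obtained Dicker's rate under fourth-moment conditions. Their bound acquires an additional term of order $\sqrt{p/N}$ when the covariates are whitened using $N$ vectors. Chen et al. (2024) treat an estimated covariance for Gaussian designs in the proportional regime.

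Livne, Azriel and Goldberg (2021) asked how to use the *entire* covariate distribution, without assuming that it is Gaussian. They improved a naive U-statistic by adding zero-estimators, that is, statistics whose mean is known to be zero. They proved that among sample means of polynomials in the covariates, the quadratic ones give all of the available gain. They left open how the optimal improvement can be reached and what happens when the unlabeled sample is finite.

The Gaussian lower bound describes the worst covariate distribution. It does not say what can be done with the distribution $P$ that the statistician actually has. We answer that question, and with it the two questions above at the level of rates. Let $\kappa=\min\{1,\sqrt p/n\}$, and let $h$ bound the standard deviation of $\mathrm{Var}(Y|X)$, so that $h=0$ in the model of Livne et al. Under the conditions stated below, the optimal error at $P$ is of order

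$$
n^{-1/2}+\rho_P\Big(n^{-1/2}+h+\kappa\sqrt{p/N}\Big), \tag{1}
$$

where, for whitened covariates and up to a factor of two,

$$
\rho_P(\eta)=\max\big\{\operatorname{tr}M:\ \|M\|_{\rm tr}\le 1,\ \|M\|_F\le 1/n,\ \operatorname{sd}(X^TMX)\le\eta\big\}.
$$

There are three contributions. First, we prove (1) when $P$ is known. The rate depends on the fourth moments of $P$ and on no higher ones, and it ranges from the Gaussian rate down to $n^{-1/2}$. Second, we construct an estimator that attains (1) without knowing $P$. Third, we prove that the term in $N$ is unavoidable near each $P$. For Gaussian scale mixtures, for example, $\sqrt n$-consistency requires $N$ of order $\min\{p^2/n,\,np\}$, and this many vectors suffice. To our knowledge, no rate for an individual non-Gaussian covariate distribution in this generality has been available.

Several ingredients are classical.

- Regressing squared responses on squared covariates goes back to Hildreth and Houck (1968), and optimizing over quadratic estimators goes back to Rao (1971). Both treat the coefficients as random, whereas ours are fixed.
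- Matching bounds through a convex program follows Donoho and Nussbaum (1990), Donoho and Liu (1991) and Juditsky and Nemirovski (2020).
- El Karoui (2018) showed that elliptical and Gaussian designs can behave differently in high dimensions.
- Our diagonal correction is related to those of Cattaneo et al. (2018) and Kline et al. (2020).
- Perturbing the design together with the regression function is an idea used by Robins et al. (2009). For nonparametric variance estimation with an unknown rough design, see Aronow and Lopatto (2026).

Section 2 describes the setting and a family of weighted estimators. Section 3 gives the optimal rate when $P$ is known, and Section 4 treats finite $N$. Section 5 evaluates the rate for specific distributions, and Section 6 weakens the moment condition. Section 7 is a discussion. All proofs are in the Appendix.

## 2 Weighted Estimators

### 2.1 Preliminaries

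We observe i.i.d. pairs $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\le n$, and further independent copies $X_{n+1},\dots,X_N$ of $X\sim P$. The value $N=\infty$ means that $P$ is known. The matrix $\Sigma=E(XX^T)$ is invertible, and

$$
Y=\beta^TX+\epsilon,\qquad E(\epsilon|X)=0,\qquad \tau^2=\beta^T\Sigma\beta,\qquad \sigma^2=E\epsilon^2 .
$$

Write $v(x)=E(\epsilon^2|X=x)$, and let $\|\cdot\|_k$ denote the $L^k$ norm. The class $\mathcal M(P,h)$ consists of all such models with

$$
\tau^2\le1,\qquad \operatorname{sd}(v(X))\le h,\qquad \|\epsilon\|_k\le k^2\ \text{ for all }k\ge2 .
$$

The problem is invariant under invertible linear maps of $X$, so we describe $P$ in coordinates where $\Sigma=I$. The estimator of Section 4 does not need these coordinates. We use the abbreviations

$$
\kappa=\min\{1,\sqrt p/n\},\qquad \nu=\sqrt{p/N},\qquad \omega=\operatorname{sd}(\|X\|^2/p).
$$

The operator, Frobenius and trace norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm tr}$.

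To define optimality at $P$ when $P$ is unknown, we require an estimator to work on a small neighborhood of $P$. Let $\mathcal N(P)$ be the set of distributions $P'$ whose density $\ell$ with respect to $P$ satisfies

$$
0<\ell\le2,\qquad \|1/\ell-1\|_{L^2(P)}\le\nu .
$$

For $N=\infty$ this set is $\{P\}$.

**Definition 1.** The *optimal error* $R_{n,N}(P,h)$ is the infimum of those $r$ for which some estimator $T$, which may depend on $P$, satisfies $\Pr(|T-\sigma^2|>r)\le0.1$ in every model of $\bigcup_{P'\in\mathcal N(P)}\mathcal M(P',h)$. The optimal error for $\tau^2$ is defined in the same way.

We call a function $q(x)=b+x^TMx$, with $M$ symmetric, a *quadratic*.

**Condition A.** $\|q(X)\|_k\le Kk^2\|q(X)\|_2$ for every quadratic $q$ and every $k\ge2$.

Every log-concave distribution satisfies Condition A with a universal $K$ (Carbery and Wright, 2001). By the Hanson–Wright inequality, it also holds for linear images of vectors with independent standardized sub-Gaussian coordinates and $\mathrm{Var}(X_j^2)$ bounded below. It is preserved by mixtures whose weights are at least $w_0$, with $K$ replaced by $K/\sqrt{w_0}$.

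Throughout, $c$, $C$, $n_0$ and the constants in $\asymp$ depend only on $K$, unless stated otherwise, and $n\ge n_0$. No relation between $p$ and $n$ is assumed.

### 2.2 Weighting the squared responses

Let $a$ be a function with $Ea(X)=1$, and put $A_a=E[a(X)XX^T]$. When $h=0$,

$$
E[a(X)Y^2]=\sigma^2+\beta^TA_a\beta .
$$

The second term can be estimated by a U-statistic. For a symmetric matrix $A$, let $[A]$ be the part of its spectral decomposition that belongs to the $n^2$ eigenvalues of largest modulus. Thus $[A]=A$ if $p\le n^2$. Define

$$
T_a=\frac1n\sum_{i=1}^n a(X_i)Y_i^2-\frac1{n(n-1)}\sum_{i\ne j}Y_iY_j\,X_i^T[A_a]X_j. \tag{2}
$$

For $a\equiv1$ and $p\le n^2$, this is the naive estimator of Livne et al. (2021), apart from centering. It contains the term $\sum_{i\neq j}\epsilon_i\epsilon_jX_i^TX_j/\{n(n-1)\}$, whose variance for $h=0$ is at least $2p\sigma^4/n^2$. Adding a function of the covariates cannot remove this term. Changing $a$ can.

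**Example 1.** Let $X$ have a uniformly distributed direction and an independent norm, with $W=\|X\|^2/p$ equal to $1/2$ or $3/2$ with equal probabilities. Let $h=0$. Then $E(Y^2|W)=\sigma^2+W\tau^2$. Take $a=3$ when $W=1/2$ and $a=-1$ otherwise. Then $A_a=0$, and $T_a$ is unbiased with variance $O(1/n)$, however large $p$ is.

## 3 Oracle Rate

In this section $P$ is known. We choose the best weight in (2) and show that no estimator of any form has a better rate.

### 3.1 The shell modulus

Let $\|A\|_{(n)}=\|[A]\|_F/n$. This is a unitarily invariant norm, and

$$
\|A-[A]\|_{\rm op}\le\|A\|_{(n)}\le\kappa\|A\|_{\rm op},\qquad \|I\|_{(n)}=\kappa. \tag{3}
$$

Let $\mathcal D$ be its dual unit ball, the set of symmetric $M$ with $\operatorname{tr}(MA)\le\|A\|_{(n)}$ for all symmetric $A$.

**Definition 2.** For $\eta>0$, the *shell modulus* of $P$ is

$$
\rho_P(\eta)=\inf_{a:\,Ea(X)=1}\big\{\eta\operatorname{sd}(a(X))+\|A_a\|_{(n)}\big\}.
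$$

**Lemma 1.** *Let $P$ have finite fourth moments. The infimum is attained at a quadratic, and*

$$
\rho_P(\eta)=\max\{\operatorname{tr}M:\ M\in\mathcal D,\ \operatorname{sd}(X^TMX)\le\eta\}. \tag{4}
$$

*Moreover, $\mathcal D\subset\{M:\|M\|_{\rm tr}\le1,\ \|M\|_F\le1/n\}\subset2\mathcal D$, and*

$$
\min\{\kappa,\eta/\omega\}\le\rho_P(\eta)\le\kappa. \tag{5}
$$

To interpret (4), suppose that $M$ is positive semidefinite and $\beta\sim N(0,M)$. The bound on $\|M\|_F$ makes the correlations among the $n$ responses undetectable. If $X^TMX$ is also nearly constant, so that $X$ lies in a thin shell around an ellipsoid, then the signal looks like additional noise of variance $\operatorname{tr}M$.

### 3.2 Optimal oracle rate

**Theorem 1.** *Under Condition A, for all $p\geq1$ and $h\ge0$,*

$$
R_{n,\infty}(P,h)\asymp n^{-1/2}+\rho_P(n^{-1/2}+h).
$$

*The same holds for $\tau^2$. The rate is attained by $T_a$ and $n^{-1}\sum_i Y_i^2-T_a$, where $a$ is the quadratic of Lemma 1. The lower bound also holds for every finite $N$.*

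**Remark 1.** For $p\le n^2$ and $h=0$, the rate is given by a ridge regression of the constant $1$ on the products of the covariates:

$$
R_{n,\infty}(P,0)^{-2}\asymp\min_M\big\{nE(1-X^TMX)^2+n^2\|M\|_F^2\big\}.
$$

Indeed, this minimum is the reciprocal of $\min_{Ea=1}\{\|a\|_2^2/n+\|A_a\|_F^2/n^2\}$. To see this, apply the Cauchy–Schwarz inequality to $1=E[a(1-X^TMX)]+\operatorname{tr}(A_aM)$. By the normal equations, equality holds when $a$ is proportional to the ridge residual.

## 4 Proposed Estimator

Now $N$ is finite, and both $P$ and $\Sigma$ are unknown. We assume

$$
N\ge\max\{n,\ p\log^8N\}. \tag{6}
$$

Some condition of this kind is needed. With an arbitrary unknown covariance, consistent estimation is impossible from fewer than $cp$ observations (Kong and Valiant, 2018).

### 4.1 Choosing the weights from the data

Substituting an estimated covariance into (2) creates a bias that can exceed the optimal error. To avoid it, we regard the $N$ covariate vectors as a finite population from which the labeled units were drawn at random. The moments of this population are known exactly. Write $\widehat E$ for the average over $i\le N$, and $\|\cdot\|_{k,N}$ for the corresponding norms.

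**Algorithm 1.** *Input:* the data and the bound $h$. Put $\eta=n^{-1/2}+h+\kappa\nu$.

1. Compute $\widehat\Sigma=\widehat E(XX^T)$ and $Z_i=\widehat\Sigma^{-1/2}X_i$. Return zero if $\widehat\Sigma$ is singular or $\max_i\|Z_i\|^2>N/2$.
2. Solve the convex program
$$
\hat\rho=\min_{a\in\mathbb R^N:\ \widehat Ea=1}\big\{\eta\|a-1\|_{4,N}+\|\widehat E(aZZ^T)\|_{(n)}\big\}.
$$
Let $a$ be the minimizer of least Euclidean norm, and put $\widehat A=\widehat E(aZZ^T)$.
3. Solve the linear equation $B-\mathcal LB=[\widehat A]$, where $\mathcal LB=N^{-1}\widehat E[(Z^TBZ)ZZ^T]$.

*Result:* Return

$$
\hat\sigma^2=\frac1n\sum_{i=1}^na_iY_i^2-\frac{1-1/N}{n(n-1)}\sum_{i\ne j\le n}Y_iY_jZ_i^TBZ_j,\qquad \hat\tau^2=\frac1n\sum_{i=1}^nY_i^2-\hat\sigma^2 .
$$

**Theorem 2.** *Let $P$ satisfy Condition A, and assume (6). In every model of $\mathcal M(P',h)$ with $P'\in\mathcal N(P)$, with probability at least $0.9$,*

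$$
|\hat\sigma^2-\sigma^2|+|\hat\tau^2-\tau^2|\le C(n^{-1/2}+\hat\rho)\qquad\text{and}\qquad\hat\rho\le C\rho_P(\eta).
$$

The first bound is observable when $K$ is given. It therefore also yields confidence intervals whose length adapts to $P$.

### 4.2 The cost of a finite unlabeled sample

The term $\kappa\nu$ in $\eta$ arises from estimating $A_a$. For $p\le n^2$ its square is $p^2/(n^2N)$. This is the analogue of the variance term of order $p^2/n^3$ that Livne et al. (2021) found when they estimated their oracle coefficients. We now show that every estimator pays this price.

**Condition B.** $P(K^{-1}\le\|X\|^2/p\le K)\ge1-1/(100n)$.

Some lower bound on $\|X\|$ is needed, since observations with $X=0$ reveal the noise directly.

**Theorem 3.** *Assume Condition A and (6). If $p>n$, assume also Condition B. Then*

$$
R_{n,N}(P,h)\asymp n^{-1/2}+\rho_P\Big(n^{-1/2}+h+\kappa\sqrt{p/N}\Big),
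$$

*and the same holds for $\tau^2$. Algorithm 1 attains this rate simultaneously at all such $P$.*

The lower bound tilts $P$ slightly along the unknown direction of $\beta$. The tilt cancels exactly the pattern in $E(Y^2|X)$ that would expose the signal. It is also too weak to be detected from $N$ covariate vectors.

**Remark 2.** The term in $N$ is not caused by harder distributions in $\mathcal N(P)$. Let $h=0$, let $P'\in\mathcal N(P)$ have density $\ell$, and let $a$ be the optimal quadratic for $P$. Under $P'$, the weight $a/\ell$ has mean one, the same matrix $A_a$, and $L^2$ norm at most $C\|a\|_2$. Also $E_{P'}q^2\ge\|q\|_2^2-2\nu\|q\|_4^2$ for every quadratic $q$, so $P'$ inherits Condition A, and its second moment matrix is at least $I/2$. Hence $R_{n,\infty}(P',0)\le CR_{n,\infty}(P,0)$. Every member of the neighborhood would be as easy as $P$ if it were known.

## 5 Results for Specific Distributions

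**Example 2 (thin shells).** Suppose that Condition A holds and $\mathrm{Var}(\|X\|^2)\le Kp^{3/2}$. Since $\kappa\le p^{1/4}n^{-1/2}$, we have $\kappa\omega\le Cn^{-1/2}$. By (5) and Theorems 1 and 2,

$$
R_{n,N}(P,h)\asymp n^{-1/2}+\min\{1,\sqrt p/n\}
$$

for every $h$, for $N=\infty$, and for every $N$ satisfying (6). Thus $p\log^8N$ covariate vectors are as useful as complete knowledge of $P$.

This covers the distributions with independent coordinates described in Section 2.1. It also covers every centered log-concave distribution, for which the variance bound follows from the Poincaré inequality of Lee and Vempala (2017).

**Example 3 (elliptical distributions).** Let the whitened $X$ be rotation invariant, with $\omega>0$. The weight $a=1-(\|X\|^2/p-1)/\omega^2$ has $A_a=0$ and standard deviation $1/\omega$. Hence the lower bound in (5) is an equality:

$$
\rho_P(\eta)=\min\{\kappa,\eta/\omega\}.
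$$

Consider $X=\sqrt W\,G$, where $G\sim N(0,I)$ is independent of $W$. Assume that $EW=1$, that $W$ is bounded away from zero and infinity, and that $|W-1|$ is at most a constant times $\operatorname{sd}(W)$. Then Condition A holds, as does Condition B when $p>n$. If $\operatorname{sd}(W)$ is of order one,

$$
R_{n,N}(P,h)\asymp n^{-1/2}+\min\{h,\kappa\}+\kappa\sqrt{p/N}.
$$

For $h=0$ and within the range (6), the rate is $n^{-1/2}$ exactly when $N$ is at least of order $\min\{p^2/n,\,np\}$. For instance, at $p=n^2$ the optimal error is $n^{-1/2}+\sqrt{p/N}$, while for Gaussian covariates no consistent estimator exists. Taking $n=\sqrt p$ and $\operatorname{sd}(W)\gg p^{-1/4}$ shows that the exponent $3/2$ in Example 2 cannot be increased.

**Example 4 (subpopulations).** Let $P=\sum_jw_jN(0,\Sigma_j)$, with $\sum_jw_j\Sigma_j=I$ and all $w_j\ge w_0$. For $\eta\ge n^{-1/2}$, with constants depending on $w_0$,

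$$
\rho_P(\eta)\asymp\min_{\alpha:\ \sum_j\alpha_j=1}\Big\{\eta\|\alpha-w\|+\Big\|\sum_j\alpha_j\Sigma_j\Big\|_{(n)}\Big\}. \tag{7}
$$

The rate therefore depends on how close the affine hull of the covariances comes to zero. Take $N=\infty$ and $h=0$. If $\Sigma_3=\Sigma_1+\Sigma_2$, then $\alpha=(1,1,-1)$ gives the rate $n^{-1/2}$ in every dimension.

In contrast, take the equal mixture with $\Sigma_1=\mathrm{diag}(\tfrac12I,I)$ and $\Sigma_2=\mathrm{diag}(\tfrac32I,I)$, where the blocks have size $p/2$. Every affine combination has $p/2$ eigenvalues equal to one. The Gaussian rate is then optimal, although $\omega\asymp1$. So the spread of $\|X\|$ alone does not determine the rate.

**Example 5 (heteroscedastic noise).** Condition A gives $\omega\le C$. If $h\ge\kappa$, then (5) shows that the optimal error is of order $n^{-1/2}+\kappa$ for *every* $P$ satisfying Condition A. This lower bound applies to any larger model, including the model-free setting of Livne et al. (2025). Improving on the Gaussian rate thus requires information about the conditional variance, and Theorem 1 states how accurate that information must be.

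## 6 Generalization to Other Distributions

Condition A can fail, for example for mixtures with very rare components. When $P$ is known, the shell modulus still gives the rate up to logarithms.

**Proposition 1.** *Let $r=n^{-1/2}+\rho_P(n^{-1/2})$. Every $P$ with finite fourth moments satisfies $R_{n,\infty}(P,0)\ge cr$, with a universal constant $c>0$. If $\|u^TX\|_k\le Kk$ for all unit vectors $u$ and all $k\ge2$, then $R_{n,\infty}(P,0)\le Cr\log^4n$.*

## 7 Discussion

The difficulty of separating dense signal from noise is usually attributed to the dimension. Our results attribute it to the concentration of the covariates near a quadric of high rank, which Gaussian covariates exhibit and many mixtures do not. Sampling error, heteroscedasticity and uncertainty about the design enter in the same way: each widens the shell within which signal can pass for noise.

Several questions remain. Our bounds match up to constant factors, and we have not identified the constants. Algorithm 1 needs the bound $h$ as an input. We do not cover the range between $N\asymp p$ and (6), or general heavy-tailed designs. It would also be useful to find the corresponding modulus for generalized linear models, where the conditional variance depends on the mean.

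## 8 Appendix

We first record some consequences of Condition A. Since $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$, it implies $\|q\|_2\le C\|q\|_1$ for quadratics. Apply this to $(u^TX)^2$, and then use the spectral decomposition of $M$ and the Cauchy–Schwarz inequality. This gives

$$
\|X^TMX\|_k\le Ck^2\|M\|_{\rm tr},\qquad \|E[g(X)XX^T]\|_{\rm op}\le C\|g\|_2. \tag{8}
$$

In particular, $\omega\le C$ and $\|u^TX\|_k\le Ck$ for unit vectors $u$.

### Proof of Lemma 1

Projecting $a$ in $L^2(P)$ onto the quadratics preserves $Ea$ and $A_a$ and does not increase the standard deviation. We may therefore write $a=1+g$, with $g$ a centered quadratic. The objective is coercive on this finite-dimensional space, so the infimum is attained. It equals

$$
\min_g\max_{M\in\mathcal D}\big\{\eta\|g\|_2+\operatorname{tr}M+E[g\,X^TMX]\big\}.
$$

Since $\mathcal D$ is compact and convex, the minimax theorem allows us to exchange the two operations. For fixed $M$, the infimum over $g$ is $\operatorname{tr}M$ if $\operatorname{sd}(X^TMX)\le\eta$, and $-\infty$ otherwise. This proves (4).

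Testing $M\in\mathcal D$ against $A=\mathrm{sign}(M)$ and against $A=M$ gives $\|M\|_{\rm tr}\le\kappa\le1$ and $\|M\|_F\le1/n$. The second inclusion follows from (3) and

$$
\operatorname{tr}(MA)\le\|M\|_F\|[A]\|_F+\|M\|_{\rm tr}\|A-[A]\|_{\rm op}.
$$

The upper bound in (5) is the choice $a\equiv1$. For the lower bound, $\operatorname{tr}(A)/p$ is at most the root mean square of the $\min\{p,n^2\}$ largest singular values of $A$, which is $\|A\|_{(n)}/\kappa$. Hence $\kappa I/p\in\mathcal D$, and we may take $M=\min\{\kappa,\eta/\omega\}I/p$ in (4). ∎

### Proof of Theorem 1

**Upper bound.** Let $a$ be the optimal quadratic at level $n^{-1/2}+h$, and let $B=[A_a]$. By (3),

$$
|ET_a-\sigma^2|=\big|E[(a-1)(v-\sigma^2)]+\beta^T(A_a-B)\beta\big|\le h\operatorname{sd}(a)+\|A_a\|_{(n)}.
$$

The first term of (2) has variance at most $\|a\|_4^2\|Y\|_8^4/n\le C\|a\|_2^2/n$.

Put $G=E(Y^2XX^T)$. By (8), $\|G\|_{\rm op}\le C$ and $\|B\|_{\rm op}\le C\|a\|_2$. Hoeffding's formula bounds the variance of the second term of (2) by

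$$
\frac4n\beta^TBGB\beta+\frac{2\operatorname{tr}(BGBG)}{n(n-1)}\le \frac{C\|a\|_2^2}n+C\|A_a\|_{(n)}^2 .
$$

Since $\|a\|_2\le1+\operatorname{sd}(a)$, Chebyshev's inequality gives the claim for $\sigma^2$. The claim for $\tau^2$ follows because $n^{-1}\sum_iY_i^2$ estimates $\tau^2+\sigma^2$ with variance at most $C/n$.

**Lower bound.** We prove the bounds for $\sigma^2$ with error probability $0.15$ in place of $0.1$. We use the following testing principle. Suppose that two priors each give mass at least $0.98$ to the class, and that $\sigma^2$ is constant under each, with values $\delta$ apart. If the two marginal laws of the data are within total variation $1/2$, then no estimator has error below $\delta/2$ with probability $0.85$ throughout the class.

In this proof the covariate law is always $P$. The unlabeled data then carry no information, and the bounds hold for all $N$.

*A common construction.* Let $t>0$ be a small constant; the constants $C$ do not depend on $t$. Given a level $\eta_0>0$, let $M$ be $t^2$ times a maximizer in (4), and put

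$$
\delta=\operatorname{tr}M=t^2\rho_P(\eta_0),\qquad d(x)=x^TMx-\delta .
$$

Then

$$
\|M\|_{\rm tr}\le t^2,\qquad\|M\|_F\le t^2/n,\qquad Ed(X)=0,\qquad\|d\|_2\le t^2\eta_0. \tag{9}
$$

Write $M=M_0-M_1$ and $d=d_0-d_1$ for the decompositions into positive and negative parts. Put $\sigma_0^2=1$, $\sigma_1^2=1+\delta$ and $s_j(x)=\sigma_j^2+x^TM_jx$. Since $s_0-s_1=d$,

$$
s_0-d_0=s_1-d_1. \tag{10}
$$

Under hypothesis $j\in\{0,1\}$, the coefficient vector has a random component $\zeta\sim N(0,M_j)$. The noise is conditionally Gaussian with variance at least one. Note that $E\|\zeta\|^2\le t^2$.

Consider two Gaussian laws with the same mean and covariances $V,V'\succeq I$. Their symmetrized Kullback–Leibler divergence is

$$
\tfrac12\operatorname{tr}\{V^{-1}(V-V')V'^{-1}(V-V')\}\le\tfrac12\|V-V'\|_F^2. \tag{11}
$$

Replace the variables $\zeta^TX_i$ by conditionally independent $N(0,X_i^TM_jX_i)$ variables. We call this *decoupling*. It deletes the off-diagonal covariances of the responses, and

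$$
E\sum_{i\ne l}(X_i^TM_jX_l)^2\le n^2\|M_j\|_F^2\le t^4 .
$$

By (11) and Pinsker's inequality, decoupling changes the law of the data by at most $Ct^2$ in total variation.

*The level $\eta_0=n^{-1/2}$.* Take $\beta=\zeta$ and $\epsilon\sim N(0,\sigma_j^2)$. After decoupling, $Y|X\sim N(0,s_j(X))$ independently across observations. By (11), the divergence between the two hypotheses is at most $n\|d\|_2^2\le t^4$. For small $t$, the testing principle gives the lower bound $c\rho_P(n^{-1/2})$.

*The level $\eta_0=h$, if $h>0$.* Take $\beta=\zeta$ and $\epsilon|X\sim N(0,\sigma_j^2+d_{1-j}(X))$. The conditional variance has standard deviation at most $h$. By (8) and (9),

$$
\|\epsilon\|_k\le\sqrt k\,(2+Ct^2k^2)^{1/2}\le k^2 .
$$

Since $Ed_0=Ed_1$, the two noise levels differ by $\delta$. By (10), the two decoupled laws coincide. This gives the lower bound $c\rho_P(h)$.

*Conclusion.* The bound $cn^{-1/2}$ for $\sigma^2$ follows by comparing Gaussian noise of variances $1$ and $1+tn^{-1/2}$ at $\beta=0$. By its definition, $\rho_P$ is nondecreasing and

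$$
\rho_P(b\eta)\le b\rho_P(\eta)\qquad\text{for }b\ge1. \tag{12}
$$

The three bounds therefore combine to give the result for $\sigma^2$.

An estimator of $\tau^2$ with error $r$ at probability $0.9$ yields an estimator of $\sigma^2$ with error $r+Cn^{-1/2}$ at probability $0.85$. Hence $r\ge c\rho_P(n^{-1/2}+h)-Cn^{-1/2}$. Comparing $\beta=e_1/2$ with $\beta=(1/2+tn^{-1/2})e_1$ under standard Gaussian noise gives $r\ge cn^{-1/2}$. A suitable convex combination of these two inequalities proves the result for $\tau^2$. ∎

### Proof of Theorem 2

Write $E'$ for expectation under $P'$. Absolute moments of functions of $X$ under $P'$ are at most twice those under $P$, and $\|\ell-1\|_2\le2\nu$. By (8), $\|E'(XX^T)-I\|_{\rm op}\le C\nu$. Since $\nu\le\log^{-4}n_0$, we may take $\nu$ as small as needed. In particular $\|\beta\|^2\le2$, and $\|Y\|_k\le Ck^2$ under the true model.

We need two lemmas.

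**Lemma 2.** *Let $s\in\{2,4\}$, and suppose $\|g\|_{L^k(P')}\le k^s$ for all $k\ge2$. With probability at least $0.995$,*

$$
\|\widehat E(gXX^T)-E'(gXX^T)\|_{\rm op}\le C(\nu+\nu^2\log^{s+2}N).
$$

*By (6), the right side is at most $C\nu$ for $s=2$ and at most $C$ for $s=4$.*

*Proof.* We use the following case of the main theorem of Tikhomirov (2018). Let $V_1,\dots,V_N$ be i.i.d. centered isotropic vectors in $\mathbb R^p$, with $N\ge2p$ and $\sup_{\|u\|=1}E(u^TV)^8\le b$. Then, with probability at least $1-1/p$,

$$
\|\widehat E(VV^T)-I\|_{\rm op}\le C_b\big(\sqrt{p/N}+\max_i\|V_i\|^2/N\big).
$$

Write $g=(1+g_+)-(1+g_-)$. The vector $\sqrt{1+g_\pm}\,X$, multiplied by an independent random sign, is centered. Its covariance lies between $I/2$ and $CI$, and its marginals have bounded eighth moments. Apply the theorem after whitening this vector. Markov's inequality with moments of order $\log N$ gives

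$$
\max_i\,(1+|g(X_i)|)\|X_i\|^2\le Cp\log^{s+2}N
$$

with probability $0.999$. This proves the lemma for $p\ge1000$. For smaller $p$, use Chebyshev's inequality in the Frobenius norm. ∎

**Lemma 3.** *Draw $n\ge4$ units without replacement from a population of size $N$. Attach to them conditionally independent responses, each with a law determined by its unit. Let $O_i$ be the $i$th unit together with its response. For a symmetric kernel $\psi$, put $\psi_1(O_1)=E[\psi(O_1,O_2)|O_1]$. The U-statistic with kernel $\psi$ has variance at most $4E\psi_1^2/n+CE\psi^2/n^2$.*

*Proof.* Centering decreases both second moments, so assume $E\psi=0$. Given $O_1$, two further draws are negatively correlated. Hence $E[\psi(O_1,O_2)\psi(O_1,O_3)]\le E\psi_1^2$.

Let $\bar\psi_{ij}$ be the mean of $\psi$ given the units $i\ne j$. These numbers sum to zero. The sum of $\bar\psi_{ij}\bar\psi_{lm}$ over distinct $i,j,l,m$ therefore equals

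$$
2\sum_{i\neq j}\bar\psi_{ij}^2-4\sum_i\Big(\sum_{j\ne i}\bar\psi_{ij}\Big)^2 .
$$

It follows that $E[\psi(O_1,O_2)\psi(O_3,O_4)]\le2E\psi^2/\{(N-2)(N-3)\}$. Expanding the variance completes the proof. ∎

**Step 1: a good event.** Put $f(x)=\beta^Tx$ and $m(x)=1+E(Y^2|X=x)$, so that $\|m\|_{L^k(P')}\le Ck^4$. By Lemma 2 and Markov's inequality, the following bounds hold together with probability at least $0.97$:

$$
\widehat\Sigma\succeq I/2,\qquad \max_i\|X_i\|^2\le N/4,\qquad \|\widehat E(mXX^T)\|_{\rm op}\le C,
$$

$$
\widehat E\{E(Y^8|X)\}\le C,\qquad |\widehat Ev-\sigma^2|\le CN^{-1/2},\qquad \|v-\sigma^2\|_{2,N}\le Ch .
$$

We work on this event. It gives $\|Z_i\|^2\le N/2$ and $\|f\|_{8,N}\le C$. The matrix $G=\widehat E(mZZ^T)$ satisfies $\|G\|_{\rm op}\le C$.

The map $\mathcal L$ is self-adjoint on symmetric matrices, and

$$
0\le\operatorname{tr}(B\,\mathcal LB)=N^{-1}\widehat E(Z^TBZ)^2\le\tfrac12\widehat E\|BZ\|^2=\tfrac12\|B\|_F^2 .
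$$

Step 3 of the algorithm therefore has a unique solution, and

$$
\|B\|_F\le2\|[\widehat A]\|_F\le2n\hat\rho. \tag{13}
$$

**Step 2: conditional bias.** The construction of $a$ and $B$ treats the $N$ covariate vectors symmetrically. We may therefore condition on these vectors and regard the labeled units as a simple random sample from them.

Put $\gamma=\widehat\Sigma^{1/2}\beta$ and $b_{ij}=Z_i^TBZ_j$. Then $f_i=f(X_i)=\gamma^TZ_i$ and $\widehat E(fZ)=\gamma$. The second term of $\hat\sigma^2$ has conditional mean

$$
N^{-2}\sum_{i\ne j\le N}b_{ij}f_if_j=\gamma^T(B-\mathcal LB)\gamma=\gamma^T[\widehat A]\gamma .
$$

The conditional bias of $\hat\sigma^2$ is consequently

$$
(\widehat Ev-\sigma^2)+\widehat E[(a-1)(v-\sigma^2)]+\gamma^T(\widehat A-[\widehat A])\gamma .
$$

We have $\|\gamma\|^2=\widehat Ef^2\le C$ and $h\le\eta$. By (3), the bias is at most $C(n^{-1/2}+\hat\rho)$ in modulus.

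**Step 3: conditional variance.** The first term of $\hat\sigma^2$ has conditional variance at most

$$
n^{-1}\widehat E[a^2E(Y^4|X)]\le C\|a\|_{4,N}^2/n .
$$

For the second term, apply Lemma 3 with $\psi=b_{ij}Y_iY_j$. We have

$$
N^{-2}\sum_{i,j\le N}m_im_jb_{ij}^2=\operatorname{tr}(BGBG)\le C\|B\|_F^2 .
$$

This gives $E\psi^2\le C\|B\|_F^2$. Keeping only the diagonal terms of the sum also gives

$$
N^{-2}\widehat E[m^2(Z^TBZ)^2]\le C\|B\|_F^2/N. \tag{14}
$$

At unit $i$, $\psi_1=\frac N{N-1}Y_i(Z_i^TB\gamma-b_{ii}f_i/N)$. Therefore $E\psi_1^2\le C\|B\gamma\|^2+C\|B\|_F^2/N$.

Since $\widehat E(ZZ^T)=I$, we have $\|\widehat E(gZ)\|\le\|g\|_{2,N}$ for every $g$. Also $\|[\widehat A]\gamma\|\le\|\widehat A\gamma\|$. Using $B=[\widehat A]+\mathcal LB$ and (14),

$$
\|B\gamma\|\le\|af\|_{2,N}+N^{-1}\|(Z^TBZ)f\|_{2,N}\le C\|a\|_{4,N}+C\|B\|_F/\sqrt N .
$$

The conditional standard deviation of $\hat\sigma^2$ is thus at most $C(\|a\|_{4,N}/\sqrt n+\|B\|_F/n)$. By (13) and $\eta\geq n^{-1/2}$, this is at most $C(n^{-1/2}+\hat\rho)$. Chebyshev's inequality, applied to $\hat\sigma^2$ and to $n^{-1}\sum_iY_i^2$, proves the first assertion outside a further event of probability $0.03$.

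**Step 4: the value of the program.** Let $a^*$ be the optimal quadratic for $\rho_P(\eta)$, and let $s$ be its standard deviation under $P$. By (8) and Condition A,

$$
|E'a^*-1|\le2\nu s,\qquad \|E'(a^*XX^T)-A_{a^*}\|_{\rm op}\le\|\ell-1\|_2\sup_{\|u\|=1}\|a^*(u^TX)^2\|_2\le C\nu(1+s).
$$

Combine these bounds with Lemma 2 and Markov's inequality. With probability at least $0.97$,

$$
|\widehat Ea^*-1|\le C_1\nu s,\qquad\|a^*-1\|_{4,N}\le Cs,\qquad\|\widehat E(a^*XX^T)-A_{a^*}\|_{\rm op}\le C\nu(1+s).
$$

Suppose first that $C_1\nu s>1/2$. Then $\rho_P(\eta)\ge\kappa\nu s\ge c\kappa$, while the choice $a\equiv1$ shows that $\hat\rho\le\kappa$.

Otherwise $\widehat Ea^*\ge1/2$, and $a^*/\widehat Ea^*$ is feasible. Using $\widehat\Sigma\succeq I/2$ and (3),

$$
\hat\rho\le C\big\{\eta s+\|A_{a^*}\|_{(n)}+\kappa\nu(1+s)\big\}\le C\{\rho_P(\eta)+\kappa\nu\}.
$$

Finally, $\kappa\nu\le C\rho_P(\eta)$ by (5). In both cases $\hat\rho\le C\rho_P(\eta)$. ∎

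### Proof of Theorem 3

The upper bound is Theorem 2. By Theorem 1 and (12), it remains to prove the lower bound $c\rho_P(\kappa\nu)$ for $\sigma^2$, with error probability $0.15$. The result for $\tau^2$ then follows as before. If $p\le n$, then $\kappa\nu\le n^{-1/2}$ and Theorem 1 suffices. So let $p>n$, and use the construction (9)–(10) with $\eta_0=\kappa\nu$.

Let $\phi_s$ denote the $N(0,s)$ density. We use the following consequence of the Hermite expansion. If $z,\tilde z$ are jointly Gaussian and standard, with correlation $r$, then

$$
|\mathrm{Cov}(F(z),\tilde F(\tilde z))|\le|r|\,\|F\|_2\|\tilde F\|_2, \tag{15}
$$

and $|r|$ may be replaced by $r^2$ when $F$ and $\tilde F$ are even.

**Step 1: the tilted designs.** Let

$$
S=\{x:\ K^{-1}\le\|x\|^2/p\le K,\ |d(x)|\le t\kappa/(64K)\}.
$$

Condition A gives $\|d\|_k\le Kk^2t^2\kappa\nu$, and $\nu\le\log^{-4}n$. Markov's inequality with $k=2\log n$, together with Condition B, shows that

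$$
P(S^c)\le1/(100n)+n^{-2}.
$$

Fix the hypothesis $j$. For $x\in S$ and $g\in\mathbb R^p$, define

$$
U=\frac x{\|x\|},\qquad z=g^TU,\qquad\lambda=\frac{t\kappa\|x\|^2}p,\qquad\theta=\frac{d_j(x)}\lambda,\qquad L=\frac{\phi_{1-\theta}(z)}{\phi_1(z)}.
$$

For $x\notin S$, put $U=0$, $z=\theta=0$ and $L=1$. For unit vectors $u$ we have

$$
0\le\theta\le\tfrac1{64},\qquad\|\theta\|_8\le Ct\nu,\qquad\|u^TU\|_8\le Cp^{-1/2},\qquad L\le1.01. \tag{16}
$$

Let $\mathcal G=\{g:E_Xe^{z^2/8}\le2\}$. This set is closed and convex, and it contains the origin. Now let $g\sim N(0,I)$. The variable $E_Xe^{z^2/8}$ has mean at most $2/\sqrt3$. By (15) and (16), its variance is at most $CE(U^T\tilde U)^2\le C/p$, where a tilde denotes an independent copy of the covariate. Hence

$$
\Pr(g\notin\mathcal G)\le C/p. \tag{17}
$$

Let $\bar g$ be the Euclidean projection of $g$ onto $\mathcal G$. The prior under hypothesis $j$ is

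$$
\beta=\zeta+\sqrt{t\kappa/p}\;\bar g,\qquad \frac{dP'}{dP}=\frac L{E_XL},\qquad\epsilon\sim N(0,\sigma_j^2),
$$

where $\zeta\sim N(0,M_j)$ is independent of $g$, and $L$ is evaluated at $\bar g$.

We have $|L-1|+|1/L-1|\le C\theta e^{z^2/32}$. On $\mathcal G$, Hölder's inequality bounds the $L^2(P)$ norm of the right side by $Ct\nu$. Thus $P'\in\mathcal N(P)$ for small $t$. Also $E\tau^2\le2E\|\beta\|^2\le Ct$, so the prior gives mass at least $1-Ct$ to the class.

**Step 2: a common reference law.** Replace the two samples by Poisson processes that are independent given the parameters. The unlabeled covariates have intensity $4NL\,dP$, and the labeled ones have intensity $4nL\,dP$. Given their number, the covariates are i.i.d. from $P'$. Since $E_XL\ge1/2$, the processes contain at least $N$ and $n$ points with probability at least $0.99$. Any estimator for the original problem can then be run on them. It suffices to show that the two Poisson mixtures are within total variation $1/2$.

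Decouple $\zeta$, conditionally on $g$ and the covariates. Since $L$ is bounded, this again costs at most $Ct^2$ in total variation. Next delete the labeled points outside $S$, at a cost of at most $4nP(S^c)\le0.05$. Call the resulting law $\mathbb P_j$. Under it, given $\bar g$ and the covariates, the responses are independent $N(\sqrt\lambda z,s_j)$.

For $x\in S$, let

$$
V(x)=s_j+\lambda(1-\theta)=s_j-d_j+\lambda .
$$

By (10), $V$ does not depend on $j$. Let $\mathbb Q$ be the law with unlabeled intensity $4N\,dP$, labeled intensity $4n1_S\,dP$, and independent responses $N(0,V(x))$. We will show that

$$
\chi^2(\mathbb P_j\,\|\,\mathbb Q)\le Ct. \tag{18}
$$

The two mixtures are then within total variation $0.1+C\sqrt t$, which proves the theorem.

**Step 3: the likelihood kernel.** For $g\in\mathbb R^p$, let $1+\Phi(g)$ be the ratio of the intensity given $g$ to the intensity under $\mathbb Q$. It equals $L$ at an unlabeled point, and $L\,\phi_{s_j}(y-\sqrt\lambda z)/\phi_V(y)$ at a labeled point. We view $\Phi(g)$ as an element of $L^2$ of the reference intensity. It is smooth in $g$, because $|z|\le\|g\|$ and $s_j\le V$.

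The definitions of $L$ and $V$ give the exact cancellation

$$
E\,\Phi(g)=0\qquad\text{for }g\sim N(0,I). \tag{19}
$$

Let $g'$ be an independent copy of $g$. The likelihood formula for Poisson processes gives

$$
1+\chi^2(\mathbb P_j\,\|\,\mathbb Q)=E\exp\langle\Phi(\bar g),\Phi(\bar g')\rangle. \tag{20}
$$

Write $z'$ and $L'$ for the values at $g'$. Integrating over $y$ yields $\langle\Phi(g),\Phi(g')\rangle=E_X[1_S(\Psi_1+\Psi_2)]$, where

$$
\Psi_1=4(N+n)(L-1)(L'-1),\qquad\Psi_2=4nLL'J,
$$

and, with $b=\lambda(1-\theta)$,

$$
J=\frac V{\sqrt{V^2-b^2}}\exp\Big\{\lambda\,\frac{2Vzz'-b(z^2+z'^2)}{2(V^2-b^2)}\Big\}-1 .
$$

Here $V\ge1$ and $b\le\lambda\le Kt\kappa$. Moreover, $L-1$ and its first two derivatives in $z$ are bounded by $C\theta(1+z^2)$. Let $\partial$ be any partial derivative of order at most two in each of $z$ and $z'$, including order zero. For small $t$ we obtain

$$
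|\partial\Psi_1|\le CN\theta^2e^{(z^2+z'^2)/64},\qquad|\partial\Psi_2|\le Ctn\kappa\,e^{(z^2+z'^2)/64}. \tag{21}
$$

Recall that $N\nu^2=p$ and $n\kappa\le\sqrt p$. For $g,g'\in\mathcal G$, Hölder's inequality and (16) give

$$
\|1_S\,\partial\Psi_1\|_2\le Ct^2p,\qquad\|1_S\,\partial\Psi_2\|_2\le Ct\sqrt p. \tag{22}
$$

In particular, $\|\Phi\|^2\le Ctp$ on $\mathcal G$. Integrating (21) over a Gaussian $g=g'$ also gives $E\|\Phi(g)\|^2\le Ctp$.

Put $\mu=E\Phi(\bar g)$. By (17), (19) and the Cauchy–Schwarz inequality,

$$
\|\mu\|\le E\big[1_{\{g\notin\mathcal G\}}\|\Phi(\bar g)-\Phi(g)\|\big]\le C\sqrt t. \tag{23}
$$

**Step 4: the mixed Hessian.** Let $H(g,g')=\nabla_g\nabla_{g'}^T\langle\Phi(g),\Phi(g')\rangle$. Then $H=H_1+H_2$, with

$$
H_i=E_X[\partial_z\partial_{z'}\Psi_i\;UU^T].
$$

By (16) and (22), on $\mathcal G\times\mathcal G$,

$$
\|H\|_{\rm op}\le Ct,\qquad\|H_2\|_F\le\sqrt p\,\|H_2\|_{\rm op}\le Ct. \tag{24}
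$$

Since $H(g,g)$ is the Gram matrix of the derivative of $\Phi$, the map $\Phi$ is $C\sqrt t$-Lipschitz on $\mathcal G$.

Differentiating $H$ in a unit direction $u$, in either argument, introduces one more factor $u^TU$. By (16) and (22), the derivative has operator norm at most $Ctp\cdot p^{-3/2}$. Its Frobenius norm is therefore at most $Ct$. Since $\mathcal G$ is convex, $\|H(\bar g,\bar g')\|_F$ is a $Ct$-Lipschitz function of $(g,g')$.

The derivative $\partial_zL$ is odd in $z$, so it has Gaussian mean zero. Its Gaussian $L^2$ norm is at most $C\theta$. For the unprojected vectors $g$ and $g'$, (15) and (16) give

$$
\begin{aligned}
E\|H_1(g,g')\|_F^2&=16(N+n)^2\,E_{X,\tilde X}\Big[\big(E_g[\partial_zL\;\partial_z\tilde L]\big)^2(U^T\tilde U)^2\Big]\\
&\le CN^2\,E\big[\theta^2\tilde\theta^2(U^T\tilde U)^4\big]\le CN^2\|\theta\|_4^4\,p^{-2}\le Ct^4 .
\end{aligned}
$$

Together with (17) and (24), this shows that the median of $\|H(\bar g,\bar g')\|_F$ is at most $Ct$. By Gaussian concentration, for any fixed $C_2$ and sufficiently small $t$,

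$$
E\exp\big(C_2\|H(\bar g,\bar g')\|_F^2\big)\le1+Ct^2. \tag{25}
$$

**Step 5: the chi-square bound.** The Maurey–Pisier inequality (Pisier, 1986) states that, for Lipschitz $F$ and independent standard Gaussian vectors $g$ and $\xi$,

$$
Ee^{F(g)-EF}\le Ee^{(\pi/2)\,\xi^T\nabla F(g)} .
$$

The function $\Gamma(g,g')=\langle\Phi(\bar g)-\mu,\Phi(\bar g')-\mu\rangle$ is centered in each argument. Apply the inequality in $g$ and then in $g'$. This gives

$$
Ee^{3\Gamma}\le E\exp\Big(\tfrac{3\pi^2}4\,\xi^T\bar H\xi'\Big)=E\det\Big(I-\tfrac{9\pi^4}{16}\bar H^T\bar H\Big)^{-1/2}.
$$

Here $\bar H$ is $H(\bar g,\bar g')$ multiplied on each side by a Jacobian of the projection. These Jacobians are contractions. By (24), for small $t$ the determinant term is at most $\exp(C_2\|H(\bar g,\bar g')\|_F^2)$, with $C_2$ universal. Hence $Ee^{3\Gamma}\le1+Ct^2$ by (25).

Finally,

$$
\langle\Phi(\bar g),\Phi(\bar g')\rangle=\Gamma+\langle\Phi(\bar g)-\mu,\mu\rangle+\langle\Phi(\bar g')-\mu,\mu\rangle+\|\mu\|^2 .
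$$

By (23), the last term is at most $Ct$, and the two middle terms are centered $Ct$-Lipschitz functions of a Gaussian vector. Hölder's inequality with three factors, together with Gaussian concentration, bounds (20) by $1+Ct$. This proves (18). ∎

### Calculations for Examples 3 and 4

In Example 3, write

$$
q(X)=(b+W\operatorname{tr}M)+W(G^TMG-\operatorname{tr}M).
$$

The two terms are orthogonal in $L^2$. By the assumption on $|W-1|$, the first is bounded by a constant times its $L^2$ norm. The second has $L^k$ norm at most $Ck\|M\|_F$ and $L^2$ norm at least $\|M\|_F$. This gives Condition A. Condition B follows from chi-square concentration.

In Example 4,

$$
\mathrm{Var}(X^TMX)=\sum_jw_j\{\operatorname{tr}(M\Sigma_j)-\operatorname{tr}M\}^2+2\sum_jw_j\operatorname{tr}\{(M\Sigma_j)^2\}.
$$

For $M\in\mathcal D$, the second term is at most $2/(w_0n)^2\le C\eta^2$. By (12), omitting it from the constraint in (4) changes the value by at most a constant factor. Now apply the duality argument of Lemma 1 to weights $a_j=\alpha_j/w_j$ that depend only on the component label. Their standard deviation is of order $\|\alpha-w\|$, and their matrix is $\sum_j\alpha_j\Sigma_j$. This gives (7). ∎

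### Proof of Proposition 1

The lower bounds $cn^{-1/2}$ and $c\rho_P(n^{-1/2})$ for $\sigma^2$ in the proof of Theorem 1 use only Lemma 1 and $\Sigma=I$. Their constants are universal.

For the upper bound, use the same estimator $T_a$. The assumption on linear forms gives (8), so the bounds on the bias and on the U-statistic are unchanged.

For the first term of (2), we have $|Y|\le C\log^2n$ with probability at least $1-n^{-4}$. Replace $Y^2$ by zero outside this event. With probability at least $1-n^{-3}$, this changes none of the $n$ summands. It shifts their mean by at most $\|a\|_2\|Y^2\|_4\,n^{-1}$. The variance of the modified average is at most $C\|a\|_2^2n^{-1}\log^8n$. Since $\|a\|_2/\sqrt n\le r$, Chebyshev's inequality completes the proof. ∎
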